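# The best speed in Le Cam's theorem on empirical measures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Le Cam [1] extended Dudley's central limit theorem [2] to independent observations that need not have the same law, and to classes of sets $\mathcal S_n$ that change with the number $n$ of observations. He assumed that the entropy integrals of the classes are equi-convergent, a condition he called (A1). He proved that the empirical processes then admit finite dimensional approximations if the number $M_n$ of patterns cut on a double sample satisfies $\log M_n=o_P(n^\gamma)$ for some $\gamma<1/2$. In particular the Vapnik–Červonenkis exponent of $\mathcal S_n$ may grow like $n^\gamma$. He suggested that $\log M_n=o_P(\sqrt n)$ might be enough, and left open the question of the best speed.

For one fixed class and one fixed law, a complete criterion is known. Let $\Delta_n$ be the number of subsets that the class cuts out of the sample, and let $V_n$ be the size of the largest shattered subsample. Giné and Zinn [3] proved the central limit theorem for pregaussian classes with $\log\Delta_n=o_P(\sqrt n)$. Talagrand [4] showed that, for such classes, this condition is necessary and is equivalent to $V_n=o_P(\sqrt n)$. For triangular arrays, Alexander [5] gave sufficient random entropy conditions of the Giné–Zinn type.

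The present paper shows that in Le Cam's setting the limit for $\log M_n$ lies beyond $\sqrt n$, and determines it. We treat countable classes of sets, under (A1) or under a weaker Gaussian condition (G). The answer involves the level $\alpha_n=o(n^{-1/2})$ at which the chain argument is stopped, through
$$\ell_n=\log\frac1{\sqrt n\,\alpha_n}\longrightarrow\infty .$$
There are three results.

First, as long as $\log M_n=o_P(\sqrt n\,\ell_n)$, finite dimensional approximations exist if and only if $V_n=o_P(\sqrt n)$. If the entropies at level $\alpha$ are at most $C\alpha^{-\beta}$ with $\beta<1$, the restriction on $M_n$ can be dropped, so that Talagrand's criterion holds for all such arrays. Under (A1) alone that criterion is false for arrays, and the speed $\sqrt n\,\ell_n$ cannot be improved.

Second, the Vapnik–Červonenkis exponent may be $o(\sqrt n\,\ell_n/\log n)$, and in general no larger. If nothing is known beyond (A1), the exact requirement is $O(\sqrt n/\log n)$.

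Third, we describe what replaces the central limit theorem when $V_n$ is of order $\sqrt n$ and $\log\Delta_n=o_P(\sqrt n\,\ell_n)$. The supremum of the empirical process then behaves like that of a Gaussian process with a deterministic shift. The shift is an expected local shattering number divided by $\sqrt n$, with constant exactly one. This applies to every fixed pregaussian class with $V_n=O_P(\sqrt n)$, so it adds to [3] and [4] in the identically distributed case as well.

Section 2 gives the definitions and two standard reductions. Section 3 proves the main inequality, for fixed $n$. Its proof uses an auxiliary sample much larger than the given one, as do Devroye [6] and Komlós, Pach and Woeginger [7]. Their bounds count subsets of the large sample, whereas ours involves the given sample only. The idea of comparing different measures of the size of a class by measure theoretic arguments is that of [4]. Section 4 contains the limit theorems, and Section 5 shows that the speeds are the best possible.

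## 2. Notations and main definitions

For each $n$ let $\zeta_1,\dots,\zeta_n$ be independent, with laws $p_1,\dots,p_n$ on a measurable space $\mathcal X$. The space and the laws may depend on $n$. Let $\mathcal S_n$ be a nonempty class of measurable sets. *All classes are assumed countable*, which disposes of measurability. A set chosen from a class is always the first suitable one in a fixed enumeration. The letter $C$ denotes constants that do not depend on $n$. Put
$$\bar p_n=\frac1n\sum_jp_j,\qquad Z_n(S)=\sum_j[I_S(\zeta_j)-p_j(S)],\qquad X_n=Z_n/\sqrt n .$$
Let $W_n$ be the centered Gaussian process with the covariance of $X_n$. The following definition is that of [1].

**DEFINITION.** *The $X_n$ admit finite dimensional approximations if, for each $\varepsilon>0$, there are maps $\tau_n:\mathcal S_n\to\mathcal S_n$, with ranges of bounded cardinality, such that for large $n$*
$$\Pr\{\sup_S|X_n(S)-X_n(\tau_nS)|\ge\varepsilon\}\le\varepsilon .$$

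Let $d_n(S,S')=\bar p_n(S\triangle S')$. Let $K_n(\alpha)$ be the largest number of sets of $\mathcal S_n$ at mutual distances greater than $\alpha$. Le Cam's condition can be written
$$\lim_{\varepsilon\to0}\ \sup_n\int_0^\varepsilon[\log K_n(x^2)]^{1/2}dx=0.\tag{A1}$$
Let $G_n$ be the centered Gaussian process with covariance $\bar p_n(S\cap S')$, and put
$$\omega_n(\delta)=E\sup\{|G_n(S)-G_n(S')|;\ d_n(S,S')\le\delta\}.$$
We shall only need
$$\limsup_nE\sup_SG_n(S)<\infty,\qquad\lim_{\delta\to0}\limsup_n\omega_n(\delta)=0.\tag{G}$$
By Dudley's entropy bound, (A1) implies (G). For a fixed law, (G) holds for every fixed pregaussian class.

A *system of nets* consists of numbers $\alpha_n$, finite classes $F_n\subset\mathcal S_n$, and maps $\pi_n:\mathcal S_n\to F_n$ equal to the identity on $F_n$, such that for large $n$
$$n^{-1}\le\alpha_n=o(n^{-1/2}),\qquad d_n(S,\pi_nS)\le\alpha_n,\qquad\log|F_n|\le n\alpha_n .$$
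The nets used in Section 4 of [1] are an example. With $\ell_n$ as in the introduction,
$$n\alpha_n=\sqrt n\,e^{-\ell_n},\qquad\ell_n\to\infty,\qquad\ell_n\le\tfrac12\log n .$$
Let $\mathcal D_n$ be the class of all sets $S\setminus\pi_nS$ and $\pi_nS\setminus S$, for $S\in\mathcal S_n$.

Consider a class $\mathcal D$ and a finite sequence $x=(x_1,\dots,x_m)$. The *trace* of $D\in\mathcal D$ is $\{i;\ x_i\in D\}$. A set of indices is *covered* if it is contained in a trace. It is *shattered* if each of its subsets is its intersection with some trace. We write

- $\Delta(\mathcal D,x)$ for the number of distinct traces,
- $N(\mathcal D,x)$ for the largest size of a covered set,
- $V(\mathcal D,x)$ for the largest size of a shattered set.

Clearly $V\le N$ and $V\le\log_2\Delta$. With $\zeta=(\zeta_1,\dots,\zeta_n)$, put
$$\Delta_n=\Delta(\mathcal S_n,\zeta),\qquad V_n=V(\mathcal S_n,\zeta),\qquad N_n=N(\mathcal D_n,\zeta).$$
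Let $\eta$ be an independent copy of $\zeta$, and let $\Delta_n'$, $V_n'$ be the corresponding quantities. As in [1], $M_n$ is the number of distinct vectors $(I_D(\zeta_j)-I_D(\eta_j))_{j\le n}$, for $D\in\mathcal D_n$. Thus
$$M_n\le2|F_n|\,\Delta_n\Delta_n'.\tag{1}$$

We shall use the following known facts.

(F1) A family of subsets of a finite set shatters at least as many sets as it has members (Pajor [8]). Hence, if $x$ has length $m$ and $V(\mathcal D,x)\le v$, then
$$\Delta(\mathcal D,x)\le\sum_{i\le v}\binom mi\le t^{-v}(1+t)^m,\qquad0<t\le1 .$$

(F2) Let $T$ be one of $N$, $V$, $\log_2\Delta$, evaluated on a sequence of independent variables. Then $\log Ee^{s(T-ET)}\le(e^s-1-s)ET$ for all real $s$. This is the inequality for self-bounding functions; see [9], Theorem 6.12 and Sections 3.3 and 4.5.

In particular $\operatorname{Var}T\le ET$. So, when $t_n\to\infty$, the relation $T_n=o_P(t_n)$ is equivalent to $ET_n=o(t_n)$, and likewise with $O$. Also, for $m$ such variables with expectations at most $b$,
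$$E\max_i|T_i-ET_i|\le s^{-1}\log(2m)+sb,\qquad0<s\le1.\tag{2}$$

(F3) Let $T$ be a function of independent variables, and let $T_j\le T$ be a function of all of them but the $j$th. If $\sum_j(T-T_j)^2\le k$ always, then $\Pr\{T>ET+t\}\le e^{-t^2/2k}$ for $t>0$ ([9], Theorem 6.7).

The next two lemmas are standard in substance; see [1] and [3]. We give proofs that cover arrays.

**LEMMA 1.** *Under* (G) *a system of nets exists. For any such system, the restrictions of $X_n$ and of $W_n$ to $F_n$ admit finite dimensional approximations, with the same maps $\tau_n$.*

*Proof.* Cover $\mathcal S_n$ by $K_n(\delta)$ balls of radius $\delta$. Sudakov's inequality, applied to the whole class and then to each ball, gives for large $n$
$$\log K_n(\delta)\le C/\delta,\qquad\log K_n(\alpha)\le C/\delta+C\omega_n^2(\delta)/\alpha .$$
Thus $\log K_n(\varepsilon/\sqrt n)=o(\sqrt n)$ for every $\varepsilon>0$. One obtains a system of nets by taking $\alpha_n=\varepsilon_n/\sqrt n$, with $\varepsilon_n\to0$ slowly enough.

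Now let $\Phi$ be a finite set of functions bounded by $1$, with $0\in\Phi$. Bernstein's inequality, the chaining bound for two distances and the majorizing measure theorem ([10], Theorems 1.2.7 and 2.1.1) give
$$E\max_{f\in\Phi}|X_n(f)|\le C\,E\max_{f\in\Phi}G_n(f)+Cn^{-1/2}(1+\log|\Phi|).$$
The same holds for $W_n$, whose increments have smaller variances than those of $G_n$. Let $\tau_n$ send each $A\in F_n$ to a nearest element of a maximal $\delta$-separated subset of $F_n$. Its range has bounded cardinality. For $\Phi=\{I_A-I_{\tau_nA};\ A\in F_n\}$ the right side is at most $C[\omega_n(\delta)+\sqrt n\,\alpha_n]$. The result follows. ∎

**LEMMA 2.** *Assume* (G) *and fix a system of nets. The $X_n$ admit finite dimensional approximations if and only if $N_n=o_P(\sqrt n)$. Moreover $V_n\le C(N_n+n\alpha_n)$.*

*Proof.* Put $f_S=I_S-I_{\pi_nS}$. Since $|Z_n(f_S)|\le N_n+n\alpha_n$, sufficiency follows from Lemma 1.

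Conversely, take $\varepsilon$ and $\tau_n$ as in the definition. Group the sets $S$ according to the pair $(\tau_nS,\tau_n\pi_nS)$, and choose one set $S_i$ in each group. Outside an event of probability $\varepsilon$,
$$\sup_S|X_n(f_S)|\le4\varepsilon+\max_i|X_n(f_{S_i})| .$$
The maximum has a bounded number of terms, each of variance at most $\alpha_n$. Hence $\sup_S|X_n(f_S)|\to0$ in probability. The summands are bounded by $2/\sqrt n$. So symmetrization and the Hoffmann-Jørgensen inequality ([11], Chapter 6) give convergence in mean.

With independent random signs $\sigma_j$, the symmetrization and contraction inequalities ([11], Lemma 6.3 and Theorem 4.12) now yield
$$EN_n\le E\sup_S\sum_j|f_S(\zeta_j)|\le n\alpha_n+4E\sup_S\Big|\sum_j\sigma_jf_S(\zeta_j)\Big|\le5n\alpha_n+8E\sup_S|Z_n(f_S)|=o(\sqrt n).$$

Finally, the traces of $S$ and $\pi_nS$ differ in at most $2N_n$ places. Counting the traces on a largest shattered set gives
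$$2^{V_n}\le|F_n|\sum_{i\le2N_n}\binom{V_n}i\le e^{n\alpha_n}\,2^{2N_n}(3/2)^{V_n}.$$
This proves the last assertion. ∎

## 3. An enlargement argument

In this section $n$ is fixed and $\mu=\sum_jp_j$. We consider a nonempty class $\mathcal D$ such that $\mu(D)\le a$ for all $D\in\mathcal D$. The symbols $N$, $V$, $\Delta$ refer to $\mathcal D$ and $\zeta$. The aim is to reverse the inequality $V\le N$.

Call a sequence covered if its whole index set is covered. Put $u_0=1$ and
$$u_i=\frac1{i!}\,\mu^{\otimes i}\{x\in\mathcal X^i;\ x\text{ is covered}\}.$$
For $\lambda\ge1$, let $y=(y_1,\dots,y_\nu)$ be a sample from $\bar p_n$ whose size $\nu$ is an independent Poisson variable of mean $\lambda n$. Write $y_B$ for the subsequence indexed by $B$. For nonnegative $\phi$, expansion of the Poisson probabilities gives
$$E\sum_{|B|=k}\phi(y_B,y_{B^c})=\frac{\lambda^k}{k!}\int E\phi(x,y)\,\mu^{\otimes k}(dx).\tag{3}$$
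In particular, the expected number of covered sets of size $i$ in $y$ is $\lambda^iu_i$.

**LEMMA 3.** *Let $k\ge1$ and $v\ge0$ be integers, and let $q=\lfloor2\lambda a\rfloor$. Then*

(i) $\displaystyle\Pr\{N\ge k,\ V\le v\}\le2^{k+q+1}\lambda^{v+q-k}\sum_{i\le v+q}u_i$,

(ii) $\Pr\{N\ge k\}\le2^{k+q+1}\lambda^{-k}E\Delta(\mathcal D,y)$.

*Proof.* Let $\Gamma$ be the set of covered sequences $x\in\mathcal X^k$ such that $V(\mathcal D,x)\le v$. It is invariant under permutations. On the event in (i), some subsequence of $\zeta$ belongs to $\Gamma$. The probability of that event is therefore at most
$$\sum_{j_1<\dots<j_k}(p_{j_1}\otimes\dots\otimes p_{j_k})(\Gamma)\le\frac{\mu^{\otimes k}(\Gamma)}{k!}=:g .$$

For $x\in\Gamma$ let $R(x)$ be the first member of $\mathcal D$ that contains all the terms of $x$. Call a set $B\subset\{1,\dots,\nu\}$ of size $k$ *good* if $y_B\in\Gamma$ and if $R(y_B)$ contains at most $q$ of the remaining terms of $y$.

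For fixed $x$, the number of terms of $y$ in $R(x)$ has mean at most $\lambda a$. By Markov's inequality it is at most $q$ with probability at least $1/2$. By (3), the expected number of good sets is at least $\lambda^kg/2$.

Let $\mathcal T$ be the family of traces on $y$ of the sets $R(y_B)$, for $B$ good. Such a trace contains $B$ and has at most $k+q$ elements. It can therefore arise from at most $2^{k+q}$ good sets. Thus
$$\lambda^kg\le2^{k+q+1}E|\mathcal T|.\tag{4}$$

Suppose that $I$ is shattered by $\mathcal T$. Then $I$ is contained in the trace of $R(y_B)$ for some good $B$. Hence $I$ is covered and $|I\setminus B|\le q$. The set $I\cap B$ is shattered by $\mathcal D$, and $y_B\in\Gamma$, so $|I\cap B|\le v$. Every set shattered by $\mathcal T$ is thus a covered set of size at most $v+q$. By (F1),
$$E|\mathcal T|\le\sum_{i\le v+q}\lambda^iu_i\le\lambda^{v+q}\sum_{i\le v+q}u_i .$$
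Together with (4), this proves (i).

For (ii), let $\Gamma$ be the set of all covered sequences of length $k$. Then $\Pr\{N\ge k\}\le g$, inequality (4) still holds, and $|\mathcal T|\le\Delta(\mathcal D,y)$. ∎

The sum in (i) no longer involves $\lambda$. It can be bounded in terms of the original sample.

**LEMMA 4.** *For every integer $k\ge1$,*
$$\log\sum_{i\le k}u_i\le E\log\Delta+EN+3k .$$

*Proof.* Let $U$ be the number of sets of size at most $k$ that are covered for $\zeta$, the empty set included.

Expanding $\mu^{\otimes i}$ expresses $u_i$ as a sum over $(m_1,\dots,m_n)$ with $\sum m_j=i$. The general term is $\prod_j(m_j!)^{-1}$ times the probability that an independent sequence, with $m_j$ terms of law $p_j$ for each $j$, is covered. This probability is at most $\Pr\{\zeta_B\text{ is covered}\}$, where $B=\{j;\ m_j\ge1\}$. For a given $B$ the coefficients add up to at most $(e-1)^{|B|}$. Hence
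$$\sum_{i\le k}u_i\le2^kEU .$$

Among the $U$ sets, let $w_j$ be the proportion that contain $j$. Their family is hereditary, so $w_j\le1/2$. Also $\sum_jw_j\le k$. The number $U(1-w_j)$ does not depend on $\zeta_j$, and
$$\sum_j\log^2(1-w_j)\le\sum_j2w_j^2\le k .$$
Applying (F3) to $\log U$, we get
$$EU\le e^{E\log U}\Big(1+\int_0^\infty e^{t-t^2/2k}dt\Big)\le e^{E\log U+2k}.$$
Since $U\le2^N\Delta$, the lemma follows. ∎

**PROPOSITION 1.** *If $\mu(D)\le a$ for all $D\in\mathcal D$, then for every $\lambda>1$*
$$EV\le EN\le EV+\frac{E\log\Delta+6EN+7}{\log\lambda}+2\lambda a+4\sqrt{EN}.$$

*Proof.* We may assume $EN>0$. Take
$$k=\lceil EN-2\sqrt{EN}\,\rceil,\qquad v=\lfloor EV+2\sqrt{EN}\rfloor,\qquad q=\lfloor2\lambda a\rfloor .$$
Then
$$k-v-q\ge EN-EV-2\lambda a-4\sqrt{EN},$$
so there is nothing to prove if $k\le v+q$.

Suppose $k>v+q$. Both $N$ and $V$ have variance at most $EN$. By Chebyshev's inequality, $\Pr\{N\ge k,\ V\le v\}\ge1/2$. Lemmas 3 and 4 then give
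$$\tfrac12\le2^{2k+1}\lambda^{v+q-k}\exp\{E\log\Delta+EN+3k\}.$$
Since $k\le EN+1$, this implies $(k-v-q)\log\lambda\le E\log\Delta+6EN+7$, as required. ∎

The Vapnik–Červonenkis condition of [1] bounds the number of traces for one sample size only. To use Lemma 3(ii), one must pass to a much larger size. Sauer's lemma loses a logarithm in this passage, and the next lemma does not. Its proof uses a greedy selection in the manner of Kleitman and Winston [12]. Related questions are studied by Bukh and Goaoc [13].

For a given class, let $J(m)$ be the largest number of traces on a sequence of length $m$.

**LEMMA 5.** *Suppose that $J(m)\le2^d$ with $d\ge1$, and that $m\le m'\le\frac12m\sqrt{m/d}$. Then $J(m')\le J(m)^4$.*

*Proof.* The assumptions imply $d\le m/4$. By the compression theorem of Alon [14] and Frankl [15], any family of subsets of a finite set can be replaced by a hereditary family of the same cardinality, without increasing the number of traces on any subset. So there is a hereditary family $\mathcal H$ on $\{1,\dots,m'\}$, with $|\mathcal H|=J(m')$, such that every set of at most $m$ points contains at most $J(m)$ members. In particular the members have at most $d$ points.

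Put $\theta=d/m$. A uniformly chosen set of $m$ points contains a given $B\in\mathcal H$ with probability at least $(m/2m')^{|B|}\ge\theta^{|B|/2}$. Therefore
$$\sum_{B\in\mathcal H}\theta^{|B|/2}\le J(m).\tag{5}$$

Let $c(B)$ be the number of members of $\mathcal H$ that contain $B$. For $B\in\mathcal H$ put
$$L(B)=\{i;\ c(B\cup\{i\})\ge\theta\,c(B)\}.$$
This set contains $B$. Since $\sum_ic(B\cup\{i\})\le d\,c(B)$, it has at most $m$ points.

Given $H\in\mathcal H$, start from $B=\emptyset$ and add a point of $H\setminus L(B)$ to $B$ as long as there is one. Each step multiplies $c(B)$ by less than $\theta$. At the end,
$$H\subset L(B),\qquad1\le c(B)\le\theta^{|B|}|\mathcal H| .$$
By (5), at most $J(m)|\mathcal H|^{1/2}$ sets $B$ can occur at the end. Each $L(B)$ contains at most $J(m)$ members. Hence $|\mathcal H|\le J(m)^2|\mathcal H|^{1/2}$. ∎

## 4. Limit theorems

We now fix a system of nets and let $n$ tend to infinity. In Proposition 1 take $a=n\alpha_n$ and $\lambda=e^{\ell_n}/\ell_n$. Then
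$$\lambda a=\sqrt n/\ell_n,\qquad\log\lambda\sim\ell_n,\qquad4\sqrt{EN}\le EN/\ell_n+4\ell_n .$$
Moving the terms in $EN$ to the left, we obtain for large $n$
$$EN\le(1+\delta_n)\Big(EV+\frac{E\log\Delta}{\ell_n}\Big)+\delta_n\sqrt n,\qquad\delta_n\to0.\tag{6}$$
Here $\delta_n$ depends only on $n$ and $\ell_n$. The inequality holds for any $n$ independent variables and any class on which their average law is at most $\alpha_n$.

**PROPOSITION 2.** *Assume* (G).

(a) *If the $X_n$ admit finite dimensional approximations, then $V_n=o_P(\sqrt n)$.*

(b) *If $V_n=o_P(\sqrt n)$ and $\log M_n=o_P(\sqrt n\,\ell_n)$, then the $X_n$ admit finite dimensional approximations.*

(c) *The conclusion of* (b) *also holds if $\log M_n=o_P(\sqrt n)$, with no assumption on $V_n$.*

*Proof.* Part (a) is contained in Lemma 2.

For the other parts, apply (6) to the pairs $(\zeta_j,\eta_j)$ and the class $\{D\times D^c;\ D\in\mathcal D_n\}$. Call the corresponding variables $\tilde N$, $\tilde V$, $\tilde\Delta$. A pattern determines a trace of this class, so $\tilde\Delta\le M_n$.

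Choose, as a function of $\zeta$, a set $D$ that attains $N_n$. It contains on average at most $n\alpha_n$ of the $\eta_j$. Hence $EN_n\le E\tilde N+n\alpha_n$. By (6), (F2) and Lemma 2, it is now enough to show that $\tilde V=o_P(\sqrt n)$.

In case (c) this follows from $\tilde V\le\log_2M_n$. In case (b), count the traces on a shattered set of size $\tilde V$, as in (1). Using (F1) with $t=1/4$, we get
$$2^{\tilde V}\le2|F_n|\,4^{V_n+V_n'}(5/4)^{2\tilde V}.$$
Since $(5/4)^2<2$, this gives $\tilde V\le C(n\alpha_n+V_n+V_n')=o_P(\sqrt n)$. ∎

Part (c) is the statement suggested in [1]. It is in substance the theorem of Giné and Zinn, and is included for comparison. The new part is (b). It always allows $\log M_n=O_P(\sqrt n)$, and its other hypothesis is necessary.

**COROLLARY 1.** *Under* (G)*, the condition $V_n=o_P(\sqrt n\,\ell_n/\log n)$ implies that the $X_n$ admit finite dimensional approximations.*

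*In particular, suppose that $\log K_n(\alpha)\le C\alpha^{-\beta}$ for all $n$ and $\alpha$, with $0<\beta<1$. Then the $X_n$ admit finite dimensional approximations if and only if $V_n=o_P(\sqrt n)$.*

*Proof.* By (1) and (F1),
$$\log M_n\le\log2+n\alpha_n+(V_n+V_n')\log(n+1).$$
So the first assertion follows from Proposition 2(b). In the second case (A1) holds, and one can take for $\alpha_n$ a constant multiple of $n^{-1/(1+\beta)}$. Then $\ell_n$ is of order $\log n$. ∎

The next result replaces the corollary of [1]. Write $J_n$ for the function $J$ of the class $\mathcal S_n$.

**PROPOSITION 3.** *Assume* (G) *and $J_n(2n)\le(2n)^{v_n}+1$. If $v_n=o(\sqrt n\,\ell_n/\log n)$, then the $X_n$ admit finite dimensional approximations. This is so, in particular, if $v_n=O(\sqrt n/\log n)$.*

*Proof.* We have $\log J_n(2n)=o(\sqrt n\,\ell_n)$. Take $\lambda=e^{\ell_n/3}$, so that $\lambda\le n^{1/6}$. For large $n$, Lemma 5 applies with $m=2n$, $d=\sqrt n\log n$ and $m'=\lceil2\lambda n\rceil$.

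One more point at most doubles the number of traces. Also, the Poisson variable $\nu$ of Section 3 satisfies
$$E2^{(\nu-m')^+}\le1+2^{-m'}e^{\lambda n}\le2 .$$
Therefore $E\Delta(\mathcal D_n,y)\le4|F_n|\,J_n(2n)^4$.

Apply Lemma 3(ii) with $a=n\alpha_n$ and $k=\lceil\varepsilon\sqrt n\,\rceil$. Here $q=o(\sqrt n)$, and we obtain
$$\Pr\{N_n\ge\varepsilon\sqrt n\}\le\exp\{-\tfrac13\varepsilon\sqrt n\,\ell_n+4\log J_n(2n)+O(\sqrt n)\}\longrightarrow0 .$$
Lemma 2 completes the proof. ∎

So far we have not used the fact that $EV$ has coefficient one in Proposition 1. That fact allows one to compute the oscillations of $X_n$ when they do not vanish.

For $A\in F_n$, call $\{S\in\mathcal S_n;\ \pi_nS=A\}$ the *cell* of $A$. Let $V_n^+(A)$ be the size of the largest set of observations lying outside $A$ that is shattered by this cell. Define $V_n^-(A)$ in the same way, with observations lying inside $A$. Put
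$$b_n^\pm(A)=\frac{EV_n^\pm(A)}{\sqrt n},\qquad\rho_n=\frac{E\log\Delta_n}{\sqrt n\,\ell_n},\qquad r_n=1+\frac{EV_n}{\sqrt n}+\rho_n .$$

**PROPOSITION 4.** *For any system of nets there are random variables $\varepsilon_n$, tending to zero in probability, such that for all $A\in F_n$ and both signs*
$$b_n^\pm(A)-\varepsilon_nr_n\ \le\ \sup_{\pi_nS=A}\pm[X_n(S)-X_n(A)]\ \le\ b_n^\pm(A)+\rho_n+\varepsilon_nr_n .$$

*Proof.* Passing to complements exchanges the two signs, so we treat the sign $+$. Put $s=e^{-\ell_n/2}$. Then $s\to0$ and $n\alpha_n/s=o(\sqrt n)$.

Let $\mathcal D_A=\{S\setminus A;\ \pi_nS=A\}$ and $N_A=N(\mathcal D_A,\zeta)$. We have $V(\mathcal D_A,\zeta)=V_n^+(A)\le V_n$ and $\Delta(\mathcal D_A,\zeta)\le\Delta_n$. Thus (6) gives
$$b_n^+(A)\le EN_A/\sqrt n\le b_n^+(A)+\rho_n+\delta_nr_n .$$
By (2), $\max_A|N_A-EN_A|=o_P(\sqrt n\,r_n)$. Since $Z_n(S)-Z_n(A)\le N_A+n\alpha_n$ on the cell of $A$, the upper bound follows.

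For the lower bound we need a set $S$ that gains many observations outside $A$ and loses few inside. Erase each index $j$ independently with probability $s$. Let $\zeta_j^*=\zeta_j$ if $j$ is not erased and $\zeta_j\notin A$. Otherwise let $\zeta_j^*$ be an extra point $*$, which belongs to none of our sets. Put $N_A^*=N(\mathcal D_A,\zeta^*)$. Then
$$(1-s)EN_A\le EN_A^*\le EN_A .$$
By (2) again, uniformly in $A$,
$$N_A^*\ge\sqrt n\,b_n^+(A)-o_P(\sqrt n\,r_n).$$

Choose, as a function of $\zeta^*$, a set $S_A$ of the cell that attains $N_A^*$. Let $Y_A$ be the number of $\zeta_j$ in $A\setminus S_A$. Given $\zeta^*$, the events $\{\zeta_j\in A\setminus S_A\}$ are independent. Since $\Pr\{\zeta_j^*=*\}\ge s$, their conditional probabilities are at most $p_j(A\setminus S_A)/s$. These add up to at most $n\alpha_n/s$. Hence $Ee^{Y_A}\le e^{2n\alpha_n/s}$, and
$$E\max_AY_A\le\log|F_n|+2n\alpha_n/s=o(\sqrt n).$$
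Finally, $Z_n(S_A)-Z_n(A)\ge N_A^*-Y_A-n\alpha_n$. This gives the lower bound. ∎

**COROLLARY 2.** *Assume* (G)*, $V_n=O_P(\sqrt n)$ and $\log\Delta_n=o_P(\sqrt n\,\ell_n)$. Then, for every bounded Lipschitz function $\phi$ on the plane,*
$$E\phi\Big(\sup_{\mathcal S_n}X_n,\ \inf_{\mathcal S_n}X_n\Big)-E\phi\Big(\max_{F_n}\,[W_n+b_n^+],\ \min_{F_n}\,[W_n-b_n^-]\Big)\longrightarrow0 .$$

*Proof.* By (F2), $\rho_n\to0$ and $r_n$ is bounded. Proposition 4 gives
$$\sup_{\mathcal S_n}X_n=\max_{F_n}\,[X_n+b_n^+]+o_P(1),$$
and similarly for the infimum. By Lemma 1 we may replace $X_n(A)$ and $W_n(A)$ by $X_n(\tau_nA)$ and $W_n(\tau_nA)$, with an arbitrarily small error.

It remains to compare the expectations of uniformly bounded, uniformly Lipschitz functions of two vectors of bounded dimension. The vectors have the same covariance matrix. One is Gaussian, and the other is a sum of independent centered vectors with coordinates bounded by $n^{-1/2}$. Lindeberg's theorem, applied along subsequences on which the dimension is constant and the covariances converge, finishes the proof. ∎

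For a fixed class and a fixed law, the hypothesis on $\Delta_n$ is automatic.

**COROLLARY 3.** *Let all the observations have one fixed law, and let $\mathcal S_n=\mathcal S$ be a fixed pregaussian class. Suppose that $V_n=O_P(n^\gamma)$, with $1/2\le\gamma\le1$. Then $\log\Delta_n=O_P(n^\gamma)$ and*
$$\max_{A\in F_n}\Big|\sup_{\pi_nS=A}\pm[Z_n(S)-Z_n(A)]-EV_n^\pm(A)\Big|=o_P(n^\gamma).$$
*If $\gamma=1/2$, the conclusion of Corollary 2 holds.*

*Proof.* By Proposition 4 it suffices to prove $E\log\Delta_n=O(n^\gamma)$. This relation is in the spirit of [4]. We obtain it by counting with random weights, an idea studied by Barvinok and Samorodnitsky [16].

Let $\xi_j$ be independent standard exponential variables. We claim that every nonempty family $\mathcal H$ of subsets of $\{1,\dots,n\}$ satisfies
$$\log|\mathcal H|\le E\max_{H\in\mathcal H}\sum_{j\in H}\xi_j.\tag{7}$$
Use induction on $n$. Suppose that $c_0$ members omit $n$ and $c_1$ contain it. The case $c_0c_1=0$ is immediate. Otherwise, by Jensen's inequality and the induction hypothesis, the right side is at least $E\max(\log c_0,\ \xi_n+\log c_1)$. This equals $1+\log c_1$ if $c_1\ge c_0$, and $\log c_0+c_1/c_0$ if $c_1<c_0$. In both cases it is at least $\log(c_0+c_1)$.

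Apply (7), given $\zeta$, to the family of shattered sets. By (F1) it has at least $\Delta_n$ members. For each of them,
$$\sum_{j\in H}\xi_j\le\int_0^\infty V\big(\mathcal S,(\zeta_j;\ \xi_j>t)\big)\,dt .$$
By (F2), $EV_m\le Cm^\gamma$ for all $m$. Concavity now gives
$$E\log\Delta_n\le C\int_0^\infty(ne^{-t})^\gamma dt=Cn^\gamma/\gamma .\qquad∎$$

## 5. Optimality considerations

One family of examples shows that the speeds found above are exact, for every choice of the levels $\alpha_n$.

**PROPOSITION 5.** *Let $n^{-1}\le\alpha_n=o(n^{-1/2})$, let $c>0$, and put $v_n=\lfloor c\sqrt n\,\ell_n/\log n\rfloor$. There is an array, identically distributed within each row, and there are finite classes $\mathcal S_n$ with the following properties.*

(i) *Condition* (A1) *holds, and $F_n=\{\emptyset\}$ gives a system of nets with levels $\alpha_n$.*

(ii) *For large $n$, no set of more than $v_n$ points is shattered, and $\log\Delta_n\le(\frac c2+o(1))\sqrt n\,\ell_n$.*

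(iii) *$\sup_SX_n(S)\ge\frac c2-o_P(1)$, and no subsequence of the $X_n$ admits finite dimensional approximations.*

*Proof.* Only large $n$ matter; for the others take $\mathcal S_n=\{\emptyset\}$. Write $v$ and $\ell$ for $v_n$ and $\ell_n$. Let the observations be uniform on a set of $Q=\lceil2v/\alpha_n\rceil$ points. Let $\mathcal S_n$ consist of all subsets with at most $v$ points.

The diameter of $\mathcal S_n$ is at most $\alpha_n$. Since $Q\le n^2$, we have $\log|\mathcal S_n|\le3v\log n$. Hence
$$\int_0^1[\log K_n(x^2)]^{1/2}dx\le(3\alpha_nv\log n)^{1/2}\le(3c\,\ell e^{-\ell})^{1/2}\longrightarrow0 .$$
This proves (i). For (ii), note that $\log\Delta_n\le v\log(en/v)$ by (F1), and that $v=n^{1/2+o(1)}$.

For (iii), fix $0<\theta<1/2$ and put
$$m=\Big\lceil\frac{\theta\log n}{\ell}\Big\rceil,\qquad t=\frac nQ\sim\frac{e^{-\ell}\log n}{2c\,\ell}.$$
Since $\ell\le\frac12\log n$, we have $m\le(\log n)/\ell$. Thus $t/m\ge e^{-\ell}/3c$ for large $n$. Also $t=o(\log n)$. The expected number of points that are observed at least $m$ times is at least
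$$Q\binom nmQ^{-m}(1-Q^{-1})^n\ \ge\ \frac nm\Big(\frac tm\Big)^{m-1}e^{-2t}\ \ge\ n^{1-\theta-o(1)} .$$
This is of larger order than $v$. The events concerning different points are negatively correlated, so the variance of the number of such points is at most its mean. With probability tending to one there are therefore at least $v$ of them. A set $S$ made of $v$ of them satisfies
$$X_n(S)\ge(vm-n\alpha_n)/\sqrt n\ge c\theta-o(1).$$
Letting $\theta$ tend to $1/2$ gives the first part of (iii).

Every fixed $X_n(S)$ has variance at most $\alpha_n$. Finite dimensional approximations along a subsequence would therefore force $\sup_S|X_n(S)|\to0$ in probability along it, which is impossible. ∎

In the following remarks we sometimes use the example along a subsequence only, with $\mathcal S_n=\{\emptyset\}$ for the other values of $n$.

**REMARK 1.** The classes of Proposition 5 satisfy $J_n(2n)\le(2n)^{v_n}+1$, and $c$ is arbitrarily small. Thus, for given levels $\alpha_n$, the condition $v_n=o(\sqrt n\,\ell_n/\log n)$ in Proposition 3 cannot be weakened.

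Now let $v_n\ge0$ be any sequence for which $v_n\log n/\sqrt n$ is unbounded. Along a subsequence one can choose $\ell_n\to\infty$ with $\ell_n\le\min(\frac12\log n,\ v_n\log n/\sqrt n)$, and use the example with $c=1$. This settles the question of speed for the corollary of [1]:

*Condition* (A1) *and the bound $J_n(2n)\le(2n)^{v_n}+1$ imply finite dimensional approximations for all arrays if and only if $v_n=O(\sqrt n/\log n)$.*

**REMARK 2.** Suppose that $\ell_n=o(\log n)$. In the example $V_n=o(\sqrt n)$, and by (1), $\log M_n\le(c+o(1))\sqrt n\,\ell_n$. So the speed in Proposition 2(b) is exact. Moreover $b_n^+\to0$ and $\rho_n\le c/2+o(1)$. The upper bound in Proposition 4 is therefore attained, including the coefficient of $\rho_n$.

Combined with Corollary 1, this also determines the scope of Talagrand's criterion. The condition $V_n=o_P(\sqrt n)$ is sufficient for all arrays that satisfy (A1) and have nets of levels $\alpha_n$ if and only if $\liminf\ell_n/\log n>0$, that is, if and only if $\alpha_n=O(n^{-1/2-\delta})$ for some $\delta>0$.

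**REMARK 3.** There are fixed classes to which Corollary 2 applies although the central limit theorem fails. Take the uniform law on $(0,1]$ and the intervals $E_i=(\frac1{i+1},\frac1i]$. For each $k$, cut each of $E_1,\dots,E_k$ into $2^k$ equal intervals, and form all unions that use at most one piece from each. Let $\mathcal S$ be the union of these families.

The $k$th family has $(2^k+1)^k$ members, each of measure at most $2^{-k}$. The expected maximum of the absolute value of the Gaussian process on it is $O(k2^{-k/2})$. These bounds are summable, so $\mathcal S$ is pregaussian.

The variable $V_n$ lies between the number of occupied $E_i$ and twice that number. It is therefore of exact order $\sqrt n$. By Proposition 2(a) there are no finite dimensional approximations, while Corollary 3 applies with $\gamma=1/2$. Here $\log M_n=O_P(\sqrt n)$ by (1). So the hypothesis on $V_n$ cannot be omitted from Proposition 2(b).
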